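\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\mathrm e}
\newcommand{\Lp}{\mathcal L_\delta}

\begin{document}

\title{Sharp Density Conditions for Multiband Interpolation from Nonuniform Samples in a Regular Grid}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines which subsets $J$ of the integer grid permit the stable recovery of a multiband signal, up to an arbitrarily small guard band. For one band the answer depends on the density of $J$ alone. For several bands, Landau's density condition is necessary but not sufficient, and we prove that the only further obstructions are periodic. If $S$ is a proper open subset of the frequency circle, then $J$ is stable for all compact spectra in $S$ if and only if, for every periodic set $G$, the lower uniform density of $J\setminus G$ is at least the density of the degrees of freedom that $G$ leaves undetermined. No structure is assumed on $J$. It follows that a subset of the grid with a uniform density is a universal sampling set exactly when it is evenly spread over all arithmetic progressions. For stationary ergodic losses we obtain an exact formula, valid for any measurable spectrum, which shows that mixing losses almost surely allow unique recovery down to the Landau rate. This last conclusion is extended to any dimension for losses with completely positive entropy. The main tool is a windowed erasure polynomial.
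\end{abstract}

\section{Introduction}

Packet networks, OFDM receivers and time-interleaved converters all deliver signals on a regular grid from which some samples are absent. These samples can often be interpolated, because the signal occupies only a part of the available frequencies. When that part is a single band, the working rule is that the surviving samples must have an average rate above the bandwidth. In many systems, however, the signal occupies several bands, and one would like to know what replaces this rule.

The single-band case is well understood. By Beurling's theorem \cite{Beurling}, a pattern is stable if its lower uniform density exceeds the bandwidth. On a finite grid of size $N$, the missing samples can be obtained from the erasure polynomial, as in the technique of Marvasti et al.\ \cite{Marvasti}, and Selva \cite{Selva} reduced the cost of this approach to $O(N\log N)$. For a general spectrum, Landau \cite{Landau} proved that the density must be at least the measure of the spectrum. This condition is not sufficient, since the arithmetic of the sampling positions also matters, and the known results that approach Landau's rate concern patterns of special kinds. Periodic patterns reduce to finite matrices \cite{VB}. Olevskii and Ulanovskii \cite{OU} constructed \emph{universal sampling sets}, which are stable for every compact spectrum whose measure is below their density, and Matei and Meyer \cite{MM} proved that simple quasicrystals are universal. For uniqueness without stability, Lyons \cite{Lyons} used a determinantal random pattern adapted to the spectrum, and Bertolini et al.\ \cite{BFLT} recently constructed patterns that serve all measurable spectra of measure below their density. On finite grids, the patterns that give an invertible system for every spectrum of the same size are known if $N$ is a prime \cite{Tao} or a prime power \cite{OSW,ACM}. They are those evenly spread over the residue classes, but these results give no stability bound independent of $N$. To our knowledge, no criterion has been available for an arbitrary pattern and an arbitrary set of bands.

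Our aim is to give such a criterion for patterns in the integer grid, up to an arbitrarily small guard band. It consists of one inequality of Landau's type for each periodic set, and it comes in two theorems. The first shows that these inequalities are necessary and sufficient for stability. It yields a description of all the universal sampling sets in the grid, and an $O(N\log N)$ recovery cost for any fixed accuracy. The second computes exactly how many degrees of freedom a stationary ergodic pattern leaves undetermined, for any measurable spectrum, and it is the basis of the first. We add a third theorem on random losses in several dimensions.

The proofs use several known tools: the erasure polynomial \cite{Marvasti,Selva}, the Dolph--Chebyshev window in the form given by van der Maas \cite{Maas}, Beurling's limits of translates \cite{Beurling}, the Murray--von Neumann dimension, and Helson's theorem on idempotent measures \cite{Helson}. The principle that a spectral gap forces a finitely valued sequence to be periodic goes back to Szeg\H{o}; see \cite{BSW} for stationary processes. Our signals take arbitrary complex values, and the new step is to obtain periodicity from their supports (Lemmas \ref{lem:uc} and \ref{lem:sep}).

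After fixing the notation, we state the problem and construct the windowed erasure polynomial in Sec.~\ref{sec:problem}. Secs.~\ref{sec:fixed} and \ref{sec:stat} contain the two main theorems, and Sec.~\ref{sec:dim} the multidimensional one. Sec.~\ref{sec:cost} deals with finite grids and complexity, and Sec.~\ref{sec:ex} with examples.

\subsection{Notation and basic concepts}
\label{sec:not}

Our conventions are these.
\begin{itemize}
\item $\T\equiv\mathbb R/\Z$ is the frequency circle, and $I_L\equiv\{0,\ldots,L-1\}$. The symbol $|\cdot|$ denotes Lebesgue measure for subsets of $\T$ and cardinality for subsets of $\Z$. The complement of $X$ is $X^c$.
\item The Fourier transform of $f\in\ell^2(\Z)$ is $\hat f(\xi)\equiv\sum_nf(n)\e^{-j2\pi n\xi}$. For measurable $S\subset\T$, $H_S$ is the space of those $f$ with $\hat f=0$ almost everywhere outside $S$.
\item $e_n$ is the unit impulse at $n$, and $\Pi_V$ is the orthogonal projection onto a closed subspace $V$. The \emph{support} of $V$ is $\{n:\Pi_Ve_n\neq0\}$, i.e., the set of instants at which some element of $V$ is nonzero.
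\item A \emph{pattern} is a subset $J$ of $\Z$, with indicator $1_J$. Limits of patterns are pointwise limits of indicators. A pattern $G$ is $q$-periodic if $G+q=G$, and this includes $\emptyset$ and $\Z$.
\item The lower uniform density of $J$, and its ordinary density when it exists, are
\[
D^-(J)\equiv\lim_{L\to\infty}\min_{n\in\Z}\frac{|J\cap(n+I_L)|}{L},\qquad D(J)\equiv\lim_{L\to\infty}\frac{|J\cap I_L|}{L}.
\]
$J$ has \emph{uniform density} $p$ if $D^-(J)=p$ and $D^-(J^c)=1-p$.
\item $U(S,J)\equiv\{f\in H_S: f=0\text{ on }J\}$ is the space of signals that $J$ fails to detect.
\item For $0<\delta<1/2$, $\Lp\equiv\ell^1\cap H_{[-\delta,\delta]}$. If $K$ is compact, $f\in H_K$ and $w\in\Lp$, then the Fourier transform of $fw$ is continuous and vanishes outside $K+[-\delta,\delta]$.
\end{itemize}

A random pattern, or a pair of them, is \emph{stationary} if its law is invariant under shifts. A \emph{stationary subspace} $V$ is a closed subspace that depends measurably on such a pattern or pair and shifts along with it. Its dimension per sample is $\dim V\equiv\E\|\Pi_Ve_0\|^2$. We define the \emph{ambiguity} of a stationary pattern $J$ as
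\[
\nu(S,J)\equiv\dim U(S,J).
\]
It is zero if and only if $U(S,J)=\{0\}$ almost surely. For a stationary pair $(J,G)$ and measurable $K\subset S$, the following relations are proved in the Appendix:
\begin{align}
\nu(S,J)&\geq\nu(S,G)-\Pr(0\in J\setminus G),\label{eq:f1}\\
\nu(S,J)&\leq\nu(K,J)+|S\setminus K|,\label{eq:f2}\\
\nu(S,J)&=\nu(S^c,J^c)+|S|-\Pr(0\in J),\label{eq:f3}\\
\nu(S,J)&\leq|S|\Pr(0\notin J).\label{eq:f4}
\end{align}

A fixed pattern $J$ gives rise to stationary ones in the usual way. Take intervals $Q_i\subset\Z$ with $|Q_i|\to\infty$, and consider the law of $J-n$ with $n$ uniform in $Q_i$. These laws have a weakly convergent subsequence. Its limit is stationary, and its realizations are limits of translates of $J$. We call it a \emph{stationary limit} of $J$ along the $Q_i$. The same construction applies to pairs.

\section{The missing samples problem for multiband signals}
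\label{sec:problem}

Let $J$ be the set of instants with known samples. We say that $J$ is \emph{stable} for the spectrum $K$ if there is $c>0$ such that
\begin{equation}\label{eq:stable}
\sum_{n\in J}|f(n)|^2\geq c\sum_{n\in\Z}|f(n)|^2,\qquad f\in H_K.
\end{equation}
The density of $J$ alone cannot decide this. For instance, if $K+1/2=K$, then setting the even samples of a signal in $H_K$ to zero gives another signal in $H_K$. So $J=2\Z$ is not stable for such a $K$, however small its positive measure may be.

The effect of any $q$-periodic pattern $G$ is easy to quantify, as in multicoset sampling \cite{VB}. For $0\leq\xi<1/q$, let $\mathbf M(\xi)$ be the matrix with entries $\e^{j2\pi nk/q}$, with one row for each $n\in G\cap I_q$ and one column for each $k\in I_q$ such that $\xi+k/q\in S$. Define
\begin{equation}\label{eq:lambda}
\lambda(S,G)\equiv\int_0^{1/q}\operatorname{null}\mathbf M(\xi)\,d\xi,
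\end{equation}
where $\operatorname{null}$ is the number of columns minus the rank. In particular, $\lambda(S,\emptyset)=|S|$ and $\lambda(S,\Z)=0$. We verify in the Appendix that
\begin{equation}\label{eq:f5}
\lambda(S,G)=\frac1q\sum_{n\in I_q}\|\Pi_{U(S,G)}e_n\|^2.
\end{equation}
Thus $\lambda(S,G)$ is the density of the degrees of freedom that $G$ leaves undetermined. It does not change if we shift $G$ or use another of its periods. Also, $\nu(S,G)=\E\lambda(S,G)$ for a stationary $q$-periodic pattern $G$. Applying (\ref{eq:f4}) to a uniformly random shift of a fixed $G$, we get
\begin{equation}\label{eq:lb}
\lambda(S,G)\leq|S|\,(1-D(G)).
\end{equation}

For nonperiodic patterns we start from the method in \cite{Selva}. It multiplies the signal by the erasure polynomial, which vanishes at the missing positions, so that the product is known on the whole grid. This cannot be applied directly to a multiband signal near the Landau rate, because the product widens every band by the density of the erased set. We will therefore erase only sparse sets, and localize the polynomial with a window. Put
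\[
h(\gamma)\equiv\gamma\log(4\e/\gamma).
\]

\begin{lemma}\label{lem:w}
Let $0<\gamma\leq\delta<1/2$ and $R\geq1$. Let $E$ be a set of at most $\gamma R$ integers in $[-R,R]$, and let $n_0\notin E$ be an integer in $[-R,R]$. Then there is $w\in\Lp$ with $w(n_0)=1$, $w=0$ on $E$, and
\begin{equation}\label{eq:tail}
\sum_{|n|>R}|w(n)|\leq\frac8\delta\exp\Big(h(\gamma)R-\pi\delta\sqrt{R^2-n_0^2}\Big).
\end{equation}
If $n_0=0$, then additionally $\sum_n|w(n)|\leq(4/\delta)\e^{h(\gamma)R}$.
\end{lemma}

Note the behavior near the ends of the interval. At a distance of order $\gamma R$ from them, the window gains an exponent of order $\sqrt\gamma R$, while the erasures cost only $h(\gamma)R$. For small $\gamma$ the gain prevails.

\begin{proof}[Proof of Lemma \ref{lem:w}]
Consider the entire functions
\begin{equation}\label{eq:three}
\phi(t)\equiv\prod_{k\in E}\sin\frac{\pi(t-k)}{4R},\qquad
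\psi(t)\equiv\cos\big(\pi\delta\sqrt{t^2-R^2}\big),\qquad
\kappa(t)\equiv\Big(\frac{\sin(\pi\delta t/4)}{\pi\delta t/4}\Big)^2,
\end{equation}
the first of which is the erasure polynomial of $E$ for the period $4R$, and set
\[
w(t)\equiv\frac{\phi(t)\psi(t)}{\phi(n_0)\psi(n_0)}\,\kappa(t-n_0).
\]
The exponential types in (\ref{eq:three}) are at most $\pi\delta/2$, $\pi\delta$ and $\pi\delta/2$, and $w(t)=O(t^{-2})$ on the real axis. By the Paley--Wiener theorem and the Poisson formula, the samples of $w$ belong to $\Lp$, and $\sum_n\kappa(n)=4/\delta$.

Let $m=|E|$. For $k\in E$ we have $|n_0-k|\leq2R$, so the corresponding factor of $\phi(n_0)$ has modulus at least $|n_0-k|/(2R)$. The $i$th smallest of the distances $|n_0-k|$ is at least $i/2$. Since $h$ increases on $(0,4)$,
\[
|\phi(n_0)|\geq\frac{m!}{(4R)^m}\geq\Big(\frac{m}{4\e R}\Big)^m\geq\e^{-h(\gamma)R}.
\]
Besides, $\psi(n_0)=\cosh(\pi\delta\sqrt{R^2-n_0^2})$. For real $t$ we have $|\phi(t)|\leq1$ and $|\psi(t)|\leq\psi(0)$, and $|\psi(t)|\leq1$ if $|t|\geq R$. Both bounds follow.
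\end{proof}

\section{Recovery condition for fixed sampling positions}
\label{sec:fixed}

The main result is the following.

\begin{theorem}\label{th:main}
Let $J\subset\Z$ be any pattern, and let $S\neq\T$ be an open subset of $\T$. Then $J$ is stable for every compact $K\subset S$ if and only if
\begin{equation}\label{eq:cond}
D^-(J\setminus G)\geq\lambda(S,G)\quad\text{for every periodic }G\subset\Z.
\end{equation}
\end{theorem}

The meaning of (\ref{eq:cond}) is simple. Even if all the samples in $G$ were supplied, the known samples outside $G$ would have to be dense enough to fix what $G$ leaves undetermined. The choice $G=\emptyset$ is Landau's condition. The theorem says that no obstruction of any other kind exists. The passage from $S$ to $K$ is a guard band, which can be arbitrarily narrow, and it plays the role of the strict inequality in Beurling's theorem.

The theorem also gives the largest spectral occupancy that a pattern supports irrespective of where the bands lie. This is its density in the worst arithmetic progression,
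\[
D_*(J)\equiv\inf_{q\geq1}\ \min_{r\in I_q}\ q\,D^-\big(J\cap(r+q\Z)\big).
\]

\begin{corollary}\label{cor:univ}
Any pattern $J$ is stable for every compact $K$ with $|K|<D_*(J)$. If $D_*(J)<s<1$, there is a finite union of closed intervals of total length $s$ for which $J$ is not stable. In particular, a pattern with uniform density $p$ is a universal sampling set if and only if $J\cap(r+q\Z)$ has uniform density $p/q$ for all $q\geq1$ and $r\in I_q$.
\end{corollary}

The proof of Theorem \ref{th:main} relies on the ambiguity formula of Theorem \ref{th:stat}, which is established independently in the next section.

\begin{proof}[Proof of Theorem \ref{th:main}]
\emph{Necessity.} Fix a periodic $G$. Let $(J^*,G^*)$ be a stationary limit of $(J,G)$ along intervals in which the density of $J\setminus G$ tends to $D^-(J\setminus G)$. Then $\Pr(0\in J^*\setminus G^*)=D^-(J\setminus G)$, and $G^*$ is a random shift of $G$. Inequality (\ref{eq:stable}) passes to the translates of $J$ and to their limits, so $\nu(K,J^*)=0$ for every compact $K\subset S$. By (\ref{eq:f2}), $\nu(S,J^*)=0$. Now (\ref{eq:f1}) gives (\ref{eq:cond}).

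\emph{Sufficiency.} Assume (\ref{eq:cond}). We proceed in four steps.

\emph{Step 1: the condition is inherited.} Suppose that every finite block of the sequence $1_{J'}$ can be cut into at most two pieces, each of which occurs somewhere in $1_J$. Then $J'$ also satisfies (\ref{eq:cond}). Indeed, a periodic $G$ has finitely many translates $G'$, all with the same $\lambda$. So, given $\epsilon>0$, there is $C$ such that
\[
|(J\setminus G')\cap Q|\geq(\lambda(S,G)-\epsilon)|Q|-C
\]
for all these $G'$ and all intervals $Q$. The same bound then holds for $J'\setminus G$ with $2C$ in place of $C$. In particular, all limits of translates of $J$ satisfy (\ref{eq:cond}).

\emph{Step 2: one undetected signal produces many.} Suppose that $U(K,J)$ contains a signal $f\neq0$ for some compact $K\subset S$. After a shift and a scaling, $f(0)\neq0$ and $\|f\|\leq1$. Choose $\delta\in(0,1/2)$ with $K+[-\delta,\delta]\subset S$, a number $\gamma\in(0,\delta]$ with $h(\gamma)\leq\delta/2$, and a frequency $\xi_0\notin S$. For every $w\in\Lp$ we have $fw\in U(S,J)$ and
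\begin{equation}\label{eq:zero}
\sum_nf(n)w(n)\e^{-j2\pi n\xi_0}=0.
\end{equation}

For an integer $R$, let $E_R\equiv\{|n|\leq R:|f(n)|\geq\e^{-\delta R}\}$. If $|E_R|\leq\gamma R$, we apply Lemma \ref{lem:w} with $E=E_R\setminus\{0\}$ and $n_0=0$, and (\ref{eq:zero}) yields
\[
|f(0)|\leq\frac4\delta\e^{-\delta R/2}+\frac8\delta\e^{-(\pi-1/2)\delta R}.
\]
This is false for large $R$. So, for all large $R$, $E_R$ contains a set $F$ of $\lfloor\gamma R\rfloor+1$ points.

For $k\in F$, let $w_k$ be given by Lemma \ref{lem:w} with radius $2R$, $E=F\setminus\{k\}$ and $n_0=k$. The signal $g_k\equiv fw_k/f(k)$ lies in $U(S,J)$, equals one at $k$, and vanishes on the rest of $F$. Its norm outside $[-2R,2R]$ is at most
\[
\e^{\delta R}\,\frac8\delta\,\e^{\delta R-\pi\sqrt3\,\delta R}\leq\frac8\delta\e^{-3\delta R}.
\]
A combination $\sum_kx_kg_k$ has norm at least $\|x\|$, because its samples on $F$ are the $x_k$. Its norm outside $[-2R,2R]$ is at most $(8/\delta)\e^{-3\delta R}|F|^{1/2}\|x\|$. Hence, for large $R$, the $g_k$ span an $|F|$-dimensional space whose elements all have at least half of their energy in $[-2R,2R]$. Summing over an orthonormal basis of this space, we obtain
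\begin{equation}\label{eq:many}
\frac1{4R+1}\sum_{|n|\leq2R}\|\Pi_{U(S,J)}e_n\|^2\geq\frac{|F|}{2(4R+1)}\geq\frac\gamma{10}.
\end{equation}

\emph{Step 3: uniqueness.} For a pattern $X$, the powers of the positive contraction $\Pi_{H_S}1_{X^c}\Pi_{H_S}$ decrease to $\Pi_{U(S,X)}$, and each power is strongly continuous in $X$. So $X\mapsto\|\Pi_{U(S,X)}e_0\|^2$ is upper semicontinuous. By (\ref{eq:many}), a stationary limit $J^*$ of $J$ along the intervals $[-2R,2R]$ therefore has $\nu(S,J^*)\geq\gamma/10$. It has an ergodic component with positive ambiguity whose realizations are limits of translates of $J$. These realizations satisfy (\ref{eq:cond}) by Step 1, so Theorem \ref{th:stat} gives zero ambiguity, a contradiction. We have shown that
\begin{equation}\label{eq:uniq}
U(K,J)=\{0\}\quad\text{for every $J$ satisfying (\ref{eq:cond}) and every compact $K\subset S$.}
\end{equation}

\emph{Step 4: stability.} Suppose that (\ref{eq:stable}) fails for a compact $K\subset S$. Then there are nonzero $f_i\in H_K$ with $\|1_Jf_i\|^2\leq\epsilon_i\|f_i\|^2$, where $0<\epsilon_i\to0$. Choose $\delta$ with $K'\equiv K+[-\delta,\delta]\subset S$, take $\kappa$ from (\ref{eq:three}), and put $g_{i,m}(n)\equiv f_i(n+m)\kappa(n)$. These signals lie in $H_{K'}$, and
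\begin{equation}\label{eq:avg}
\sum_m\Big(\|g_{i,m}\|^2+\epsilon_i^{-1}\|1_{J-m}\,g_{i,m}\|^2\Big)\leq2\|\kappa\|^2\sum_m|f_i(m)|^2.
\end{equation}
The inequality must then hold for some individual term $m=m_i$ with $f_i(m_i)\neq0$. The signal $g_i\equiv g_{i,m_i}/f_i(m_i)$ satisfies
\[
g_i(0)=1,\qquad\|g_i\|^2\leq2\|\kappa\|^2,\qquad\|1_{J-m_i}\,g_i\|^2\leq2\epsilon_i\|\kappa\|^2.
\]
Along a subsequence, $g_i$ converges weakly to some $g\in H_{K'}$, and $J-m_i$ converges to some $J'$. We have $g(0)=1$ and $g=0$ on $J'$. Since $J'$ satisfies (\ref{eq:cond}) by Step 1, this contradicts (\ref{eq:uniq}).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:univ}]
If $|K|<D_*(J)$, take an open $S\supset K$ with $|S|<D_*(J)\leq1$. For a $q$-periodic $G$, we sum over the residue classes outside $G$ and use (\ref{eq:lb}):
\[
D^-(J\setminus G)\geq D_*(J)(1-D(G))\geq\lambda(S,G).
\]
So $J$ is stable for $K$. If $D_*(J)<s<1$, choose $q$ and $r$ with $D^-(J\cap(r+q\Z))<s/q$, and let
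\[
S=\bigcup_{k\in I_q}\Big(\frac kq,\frac{k+s}q\Big),\qquad G=(r+q\Z)^c.
\]
For $0<\xi<s/q$, the matrix $\mathbf M(\xi)$ consists of $q-1$ rows of the DFT matrix of order $q$. Hence $\lambda(S,G)=s/q$, condition (\ref{eq:cond}) fails, and $J$ is not stable for the closure of $S$. Finally, a pattern with uniform density $p$ has $D_*(J)\leq p$, with equality exactly when each residue class modulo each $q$ carries the uniform density $p/q$.
\end{proof}

\section{Computation of the ambiguity for stationary losses}
\label{sec:stat}

The next theorem supplies the formula used in Step 3. It also covers the usual random loss models, which have arbitrarily long gaps and so cannot satisfy (\ref{eq:stable}) when $|K|>0$. It requires neither a guard band nor any regularity of the spectrum.

\begin{theorem}\label{th:stat}
Let $J\subset\Z$ be a stationary ergodic pattern, and let $S\subset\T$ be measurable. Then, with probability one,
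\begin{equation}\label{eq:formula}
\nu(S,J)=\sup_{G\ \mathrm{periodic}}\big[\lambda(S,G)-D(J\setminus G)\big].
\end{equation}
In particular, suppose that $D(J\cap(r+q\Z))=p/q$ almost surely for all $q$ and $r$, as happens if $J$ is mixing and $p=\Pr(0\in J)$. Then $\nu(S,J)=\max(|S|-p,0)$, so the known samples almost surely determine all the signals in $H_S$ if and only if $p\geq|S|$.
\end{theorem}

The densities in (\ref{eq:formula}) exist almost surely by the ergodic theorem. The idea of the proof is to compare two families of sequences: the signals that vanish at the known positions, and the linear relations among the known samples. They have disjoint supports and disjoint spectra, and we show that this is possible only if a periodic set separates the supports. We need two lemmas, in both of which $K_1$ and $K_2$ are disjoint compact subsets of $\T$. The first says that two supports that avoid each other in a long window do so everywhere, unless there are many very small nonzero values.

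\begin{lemma}\label{lem:uc}
There is $\eta>0$ such that, for each $\epsilon>0$, there is an integer $R_0$ with the following property. Let $V\subset H_{K_1}$ and $W\subset H_{K_2}$ be closed subspaces, and let $a(n)\equiv\|\Pi_Ve_n\|\,\|\Pi_We_n\|$. Assume that $a(n)=0$ for $|n|\leq R_0$, and that
\begin{equation}\label{eq:few}
|\{|n|\leq R:0<a(n)<\epsilon\}|\leq\eta R\quad\text{for all integers }R\geq R_0.
\end{equation}
Then $a(n)=0$ for all $n$.
\end{lemma}

\begin{proof}
Let $\delta\in(0,1/2)$ be smaller than the distance between $K_1$ and $K_2$. Multiplication by $w\in\Lp$ maps $W$ into $V^\perp$, that is,
\[
\sum_nw(n)\,(\Pi_Ve_n)(\Pi_We_n)^*=0.
\]
The $n$th term has operator norm $|w(n)|a(n)$. Therefore, for every $n_0$,
\begin{equation}\label{eq:tri}
|w(n_0)|\,a(n_0)\leq\sum_{n\neq n_0}|w(n)|\,a(n).
\end{equation}
Choose $\eta\leq\delta/5$ so small that $b\equiv\pi\delta\sqrt\eta-h(5\eta)>0$. Then choose $R_0\geq2/\eta$ with $(8/\delta)\e^{-bR_0}<\epsilon$.

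Let $F_R\equiv\{|n|\leq R:a(n)>0\}$. Suppose that $R\geq R_0$, $|F_R|\leq5\eta R$, $n_0\in F_R$ and $|n_0|\leq(1-\eta)R$. We apply Lemma \ref{lem:w} with $E=F_R\setminus\{n_0\}$ and $\gamma=5\eta$. Only the terms with $|n|>R$ remain on the right of (\ref{eq:tri}). Since $a\leq1$ and $R^2-n_0^2\geq\eta R^2$, we get
\begin{equation}\label{eq:small}
a(n_0)\leq\frac8\delta\e^{-bR}<\epsilon.
\end{equation}

We now prove by induction that $|F_R|\leq4\eta R$ for all $R\geq R_0$. The set $F_{R_0}$ is empty. If the claim holds for $R-1$, then $|F_R|\leq4\eta R+2\leq5\eta R$. By (\ref{eq:small}) and (\ref{eq:few}), $F_R$ has at most $\eta R$ points with $|n|\leq(1-\eta)R$. It has at most $2\eta R+2\leq3\eta R$ other points, which completes the induction. Consequently, if $a(n_0)>0$ for some $n_0$, then (\ref{eq:small}) holds for all large $R$, which is absurd.
\end{proof}

\begin{lemma}\label{lem:sep}
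Let $V\subset H_{K_1}$ and $W\subset H_{K_2}$ be stationary subspaces that depend on an ergodic pattern. If their supports $A$ and $B$ are almost surely disjoint, then there is an integer $q\geq1$ such that $(A+q\Z)\cap B=\emptyset$ almost surely.
\end{lemma}

\begin{proof}
Write $\omega$ for a realization of the pattern, so that $B(\omega-k)=B(\omega)-k$. Define
\[
\Delta\equiv\{k\in\Z:\Pr(0\in A,\ k\in B)=0\}.
\]
We must find $q$ with $q\Z\subset\Delta$. The event $A(\omega)\cap B(\omega-k)=\emptyset$ is shift invariant. It has probability one if $k\in\Delta$, and probability zero otherwise, by ergodicity.

Take $\eta$ from Lemma \ref{lem:uc}. Call an instant $n$ \emph{faint} if $\|\Pi_Ve_n\|$ or $\|\Pi_We_n\|$ lies in $(0,\sqrt\epsilon)$. Let $\Gamma$ be the event that, for every integer $R\geq1$, the interval $[-R,R]$ has at most $\eta R/2$ faint instants. The probability that $0$ is faint tends to zero with $\epsilon$. So, by the maximal ergodic theorem, we can fix $\epsilon$ with $\beta\equiv\Pr(\Gamma^c)\leq1/4$. Let $R_0$ correspond to this $\epsilon$, and put $Q\equiv[-R_0,R_0]\cap\Z$.

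For any $\omega,\omega'\in\Gamma$, the subspaces $V(\omega)$ and $W(\omega')$ satisfy (\ref{eq:few}). By Lemma \ref{lem:uc}, $A(\omega)$ and $B(\omega')$ are disjoint if and only if they are disjoint within $Q$. For $X\subset Q$, define the events
\[
\Gamma_X\equiv\Gamma\cap\{A\cap Q=X\},\qquad\Gamma'_X\equiv\Gamma\cap\{B\cap X=\emptyset\}.
\]
Taking $\omega'=\omega-k$, we obtain
\begin{equation}\label{eq:idem}
1_\Delta(k)\Pr(\omega\in\Gamma,\ \omega-k\in\Gamma)=\sum_{X\subset Q}\Pr(\omega\in\Gamma_X,\ \omega-k\in\Gamma'_X).
\end{equation}

Let $\mathcal B$ be the Banach algebra formed by the Fourier coefficient sequences of the complex measures on $\T$, with the pointwise product and the total variation norm. By the spectral theorem, for any events $\Theta$ and $\Theta'$, the sequence $\Pr(\omega\in\Theta,\ \omega-k\in\Theta')$ belongs to $\mathcal B$, with norm at most $(\Pr\Theta\,\Pr\Theta')^{1/2}$. So the finite sum in (\ref{eq:idem}) is in $\mathcal B$. Moreover,
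\[
\Pr(\omega\in\Gamma,\ \omega-k\in\Gamma)=1-2\beta+\Pr(\omega\in\Gamma^c,\ \omega-k\in\Gamma^c)
\]
is invertible in $\mathcal B$, because the last term has norm at most $\beta<1-2\beta$. We conclude that $1_\Delta\in\mathcal B$.

Helson's theorem \cite{Helson} states that a sequence in $\mathcal B$ with values in $\{0,1\}$ coincides with a periodic sequence apart from finitely many terms. Let $q_0$ be the period so obtained for $1_\Delta$. Choose $X$ with $\Pr(\Gamma_X)>0$. Since $A$ and $B$ are disjoint, $\Gamma_X\subset\Gamma'_X$ up to a null set. By Poincar\'e recurrence, the right side of (\ref{eq:idem}) is positive for infinitely many multiples $k$ of $q_0$. Hence $\Delta$ contains infinitely many multiples of $q_0$, and therefore all but finitely many. As $0\in\Delta$, any sufficiently large multiple $q$ of $q_0$ has $q\Z\subset\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:stat}]
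The supremum in (\ref{eq:formula}) is a shift-invariant function of $J$, so it is almost surely equal to a constant $\sigma$.

For almost every realization $\omega$, the law of $\omega-n$, with $n$ uniform in $I_L$, converges to that of $J$. Given a periodic $G$, take a stationary limit of $(\omega,G)$ along the $I_L$. For this pair, (\ref{eq:f1}) reads $\nu(S,J)\geq\lambda(S,G)-D(\omega\setminus G)$. Thus $\nu(S,J)\geq\sigma$.

For the opposite inequality, fix $\epsilon>0$, and choose compact sets $K_1\subset S$ and $K_2\subset S^c$ with $|S\setminus K_1|\leq\epsilon$ and $|S^c\setminus K_2|\leq\epsilon$. Let $V\equiv U(K_1,J)$, with support $A\subset J^c$. Let $W\equiv U(K_2,A)$, with support $B\subset A^c$. By Lemma \ref{lem:sep}, there is $q$ such that the stationary $q$-periodic pattern $G\equiv(A+q\Z)^c$ satisfies $B\subset G\subset A^c$. So
\[
V\subset U(S,A^c),\qquad W\subset U(S^c,G^c).
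\]
Using these inclusions together with (\ref{eq:f2}) and (\ref{eq:f3}), we have
\begin{align*}
\nu(S,J)&\leq\dim V+\epsilon\ \leq\ \nu(S,A^c)+\epsilon\\
&=\nu(S^c,A)+|S|-\Pr(0\in A^c)+\epsilon\\
&\leq\dim W+|S|-\Pr(0\in A^c)+2\epsilon\\
&\leq\nu(S^c,G^c)+|S|-\Pr(0\in A^c)+2\epsilon\\
&=\nu(S,G)-\Pr(0\in A^c\setminus G)+2\epsilon.
\end{align*}
Now $\nu(S,G)=\E\lambda(S,G)$. Also $\Pr(0\in A^c\setminus G)\geq\Pr(0\in J\setminus G)=\E D(J\setminus G)$, by the ergodic theorem. Therefore $\nu(S,J)\leq\sigma+2\epsilon$, and (\ref{eq:formula}) follows.

Under the additional hypothesis, $D(J\setminus G)=p(1-D(G))$ for every periodic $G$. By (\ref{eq:lb}), the bracket in (\ref{eq:formula}) is at most $(|S|-p)(1-D(G))$, with equality for $G=\emptyset$ and $G=\Z$. So $\sigma=\max(|S|-p,0)$.
\end{proof}

\section{Random losses in several dimensions}
\label{sec:dim}

The definitions of $U$ and $\nu$, and relations (\ref{eq:f1})--(\ref{eq:f4}) with their proofs, carry over unchanged to signals on $\Z^d$. We do not have a counterpart of Theorem \ref{th:main} for $d\geq2$, but the Landau rate is still attained by a wide class of random patterns. Recall that a \emph{factor} of $J$ is a random field obtained from $J$ by a measurable map that commutes with shifts. A stationary pattern has \emph{completely positive entropy} if each of its finitely valued factors with zero entropy rate is almost surely equal to a fixed constant. Independent losses have this property, and so does every pattern that is a factor of an i.i.d.\ field \cite{OW}.

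\begin{theorem}\label{th:dim}
Let $J\subset\Z^d$ be a stationary pattern with completely positive entropy, and let $p=\Pr(0\in J)$. Then $\nu(S,J)=\max(|S|-p,0)$ for every measurable $S\subset\T^d$.
\end{theorem}

For instance, fix a spectral support $S$ of any shape. If the pixels survive independently with probability $p\geq|S|$, then almost surely the surviving ones determine every finite-energy image with spectrum in $S$.

\begin{proof}[Proof of Theorem \ref{th:dim}]
If the formula fails, then $\nu(S,J)$ and $\nu(S^c,J^c)$ are both positive, by (\ref{eq:f3}). By (\ref{eq:f2}), there are compact $K_1\subset S$ and $K_2\subset S^c$ such that $V\equiv U(K_1,J)$ and $W\equiv U(K_2,J^c)$ have positive dimensions. Their supports $A$ and $B$ are disjoint, and each contains the origin with positive probability. Put $X(n)\equiv(1_A(n),1_B(n))$. Fix $\theta\in\mathbb R^d$ with rationally independent components, and let $\mathcal F_t$ be the $\sigma$-algebra generated by the $X(n)$ with $n\cdot\theta<t$.

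Let $\omega$ and $\omega'$ be two copies of $J$ that are conditionally independent given a common value of $(X(n))_{n\cdot\theta<t}$. For $f\in V(\omega)$ and $g\in W(\omega')$, the summable sequence $a\equiv f\bar g$ vanishes for $n\cdot\theta<t$. So the function
\[
F(z)\equiv\sum_na(n)\e^{j2\pi z(n\cdot\theta-t)}
\]
is analytic in the upper half-plane and continuous up to the real axis. It vanishes for small real $z$, because $K_1\cap K_2=\emptyset$ implies that $\hat a$ vanishes near the origin. By reflection, $F=0$. Since the numbers $n\cdot\theta$ are distinct, $a=0$. Thus $A(\omega)\cap B(\omega')=\emptyset$ almost surely, and
\[
\E\big[\Pr(0\in A\mid\mathcal F_t)\,\Pr(0\in B\mid\mathcal F_t)\big]=0.
\]
By martingale convergence, the same holds with $\mathcal F_{-\infty}\equiv\bigcap_t\mathcal F_t$ in place of $\mathcal F_t$. This is a contradiction if $\mathcal F_{-\infty}$ is trivial.

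Its triviality follows from a classical entropy argument. Let $Y(0)$ be the indicator of an event in $\mathcal F_{-\infty}$, and let $Y$ be the field formed by its shifts. All the $Y(n)$ are $\mathcal F_{-\infty}$-measurable. Denote Shannon entropy by $\mathsf H$ and entropy rate by $\mathsf h$. The chain rule in a large cube $Q$, with its points ordered by $n\cdot\theta$, and martingale convergence give $\mathsf h(X)=\mathsf H(X(0)\mid\mathcal F_0)$. The same chain rule gives
\[
\mathsf H(X|_Q,Y|_Q)\geq\mathsf H(Y|_Q)+|Q|\,\mathsf H(X(0)\mid\mathcal F_0),
\]
so that $\mathsf h(X,Y)\geq\mathsf h(Y)+\mathsf h(X)$. But $Y$ is a factor of $X$, hence $\mathsf h(X,Y)=\mathsf h(X)$. So $\mathsf h(Y)=0$, and $Y$ is constant by hypothesis.
\end{proof}

\section{Complexity analysis}
\label{sec:cost}

In practice a block of $N$ consecutive grid points is processed with a trigonometric model, as in \cite{Selva}. For a spectrum $K$, the model is
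\begin{equation}\label{eq:trig}
s(n)=\sum_{k\in I_N,\ k/N\in K}x_k\e^{j2\pi kn/N}.
\end{equation}
Condition (\ref{eq:cond}) makes this finite problem well conditioned for all large $N$, whatever the prime factors of $N$.

\begin{corollary}\label{cor:fft}
Let $J$ satisfy (\ref{eq:cond}) for an open $S\neq\T$, and let $K\subset S$ be compact. (Such an $S$ exists whenever $|K|<D_*(J)$.) Then there are $c\in(0,1)$ and $N_0$, depending on $J$ and $K$, such that
\[
\sum_{n\in J\cap Q}|s(n)|^2\geq c\sum_{n\in Q}|s(n)|^2
\]
for every interval $Q$ of $N\geq N_0$ integers and every $s$ of the form (\ref{eq:trig}).
\end{corollary}

Consider now the Papoulis--Gerchberg iteration \cite{Papoulis}, which restores the known samples and then removes the frequencies outside $K$. Each iteration costs two FFTs and $O(N)$ further operations. By the corollary, it multiplies the norm of the error by at most $1-c$. So the missing samples are obtained with error at most $\epsilon\|s\|$ in
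\[
O\big(N\log N\,\log(1/\epsilon)\big)
\]
operations. For fixed accuracy, this is the order achieved in \cite{Selva} for a single band. The constants come from a compactness argument, and we have no explicit bound for them.

\begin{proof}[Proof of Corollary \ref{cor:fft}]
Otherwise there are intervals $Q_i$ of lengths $N_i\to\infty$, and nonzero signals $f_i$ of the form (\ref{eq:trig}), such that $J\cap Q_i$ carries at most a fraction $\epsilon_i\to0$ of the energy in $Q_i$. Let $J_i$ be the $N_i$-periodic extension of $J\cap Q_i$. We repeat Step 4 in the proof of Theorem \ref{th:main} with $J_i$ in place of $J$. The windowed signals $g_{i,m}$ still lie in $H_{K'}$, and (\ref{eq:avg}) holds with $m$ running over one period. We obtain a nonzero $g\in U(K',J')$, where $J'$ is a limit of translates of the $J_i$. Since $N_i\to\infty$, every finite block of $1_{J'}$ consists of at most two blocks of $1_J$. By Step 1, $J'$ satisfies (\ref{eq:cond}), and this contradicts (\ref{eq:uniq}).
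\end{proof}

\section{Examples}
\label{sec:ex}

\subsection{Deterministic patterns}

\subsubsection{A single band}
If $S$ is an arc, then $\mathbf M(\xi)$ is, up to scaling and reordering, a Vandermonde matrix with $\lfloor q|S|\rfloor$ or $\lceil q|S|\rceil$ columns, for almost every $\xi$. So $\lambda(S,G)=\max(|S|-D(G),0)$, and all the inequalities in (\ref{eq:cond}) follow from $D^-(J)\geq|S|$. This is Beurling's theorem on the grid.

\subsubsection{Polynomial patterns}
Let $P$ be a nonconstant real polynomial with irrational leading coefficient, and keep the samples for which the fractional part of $P(n)$ is less than $p\in(0,1)$. By Weyl's method, each sequence $P(r+qn)$ is equidistributed modulo one, uniformly in the starting point. So the pattern is universal, by Corollary \ref{cor:univ}. Degree one gives simple quasicrystals, treated in \cite{MM}. The higher degrees appear to be new.

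\subsubsection{The Thue--Morse pattern}
Keep the samples $n$ and $-1-n$ whenever $n\geq0$ has an even number of binary ones. The sum of $(2\cdot1_J(n)-1)\e^{j2\pi n\xi}$ over a dyadic block of length $2^k$ has modulus $\prod_{i<k}|1-\e^{j2\pi2^i\xi}|$, which is $O(3^{k/2})$ uniformly in $\xi$ \cite{Gelfond}. Hence $J$ contains half of every arithmetic progression, uniformly, and it is stable for every compact spectrum of measure less than $1/2$.

\subsection{Random patterns}

\subsubsection{Burst losses}
Stationary losses driven by an irreducible aperiodic finite Markov chain, as in the Gilbert--Elliott model, are mixing. By Theorem \ref{th:stat}, for any given measurable $S$, recovery is almost surely unique exactly when the delivery probability is at least $|S|$. The mean burst length plays no role in this threshold.

\subsubsection{Interleaved converters}
Suppose that $m$ converters take turns, with a uniformly random initial phase, and that the samples of the $i$th one survive independently with probability $p_i$. Then $D(J\setminus G)\geq(1-D(G))\min_ip_i$ almost surely for all periodic $G$. By (\ref{eq:lb}) and (\ref{eq:formula}), recovery is almost surely unique for any given $S$ with $|S|\leq\min_ip_i$. The sets $S$ and $G$ in the proof of Corollary \ref{cor:univ}, with $q=m$, show that this bound cannot be raised. So the occupancy that can be guaranteed for all spectra is set by the worst converter.

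\section{Conclusions}

We have characterized the subsets of the integer grid from which a multiband signal can be stably interpolated, up to an arbitrarily small guard band. Landau's condition becomes sufficient once it is imposed relative to every periodic set. In particular, among the patterns with a uniform density, the universal ones are those evenly spread over all arithmetic progressions. For stationary ergodic losses, the same periodic sets determine the ambiguity exactly, for every measurable spectrum. Explicit stability constants, stability without a guard band, and a characterization for arbitrary patterns in two or more dimensions are not settled here.

\appendices

\section{Proof of (\ref{eq:f1})--(\ref{eq:f4}) and (\ref{eq:f5})}

Call a uniformly bounded random operator $Z$ stationary if its entries $Z_{n,m}$ depend measurably on the pattern and shift along with it. Then
\[
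\E(Z^*Z)_{0,0}=\sum_n\E|Z_{n,0}|^2=\sum_n\E|Z_{0,-n}|^2=\E(ZZ^*)_{0,0}.
\]
Let $V_1$ and $V_2$ be stationary subspaces, and put $X=\Pi_{V_2}\Pi_{V_1}$. The partial isometry $Z$ in the polar decomposition of $X$ is the strong limit of $X(X^*X+\epsilon)^{-1/2}$ as $\epsilon\to0$, so it is stationary. The operator $Z^*Z$ projects onto the orthogonal complement of $V_1\cap V_2^\perp$ in $V_1$, and $ZZ^*$ onto that of $V_2\cap V_1^\perp$ in $V_2$. Therefore
\[
\dim V_1-\dim(V_1\cap V_2^\perp)=\dim V_2-\dim(V_2\cap V_1^\perp)\leq\dim V_2.
\]
Note that $\dim H_S=|S|$, and that the space $\ell^2(J)$ of signals supported on $J$ has dimension $\Pr(0\in J)$. We get (\ref{eq:f1}) from $V_1=U(S,G)$ and $V_2=\ell^2(J\setminus G)$, since then $V_1\cap V_2^\perp\subset U(S,J)$. We get (\ref{eq:f2}) from $V_1=U(S,J)$ and $V_2=H_{S\setminus K}$, and (\ref{eq:f3}) from $V_1=H_S$ and $V_2=\ell^2(J)$. As for (\ref{eq:f4}), $\|\Pi_{U(S,J)}e_0\|^2$ is zero if $0\in J$, and it never exceeds $\|\Pi_{H_S}e_0\|^2=|S|$.

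To prove (\ref{eq:f5}), represent $f$ isometrically by the vector function $(\hat f(\xi+k/q))_{k\in I_q}$ on $[0,1/q)$. We have
\[
f(n)=\int_0^{1/q}\e^{j2\pi n\xi}\sum_{k\in I_q}\hat f(\xi+k/q)\,\e^{j2\pi nk/q}\,d\xi,
\]
so $f$ vanishes on $n+q\Z$ if and only if the inner sum vanishes for almost every $\xi$. Hence $\Pi_{U(S,G)}$ acts at each $\xi$ as the projection onto the kernel of $\mathbf M(\xi)$, viewed as a subspace of $\mathbb C^q$. At each $\xi$, the impulses $e_n$, $n\in I_q$, are represented by an orthogonal basis of $\mathbb C^q$ whose vectors have squared norm $q$. So the right side of (\ref{eq:f5}) is the integral of the trace of that projection, which is (\ref{eq:lambda}).

\begin{thebibliography}{99}

\bibitem{Beurling} A. Beurling, \emph{The Collected Works of Arne Beurling, Vol. 2: Harmonic Analysis}. Birkh\"auser, 1989.

\bibitem{Marvasti} F. Marvasti, M. Hasan, M. Echhart, and S. Talebi, ``Efficient algorithms for burst error recovery using FFT and other transform kernels,'' \emph{IEEE Trans. Signal Process.}, vol. 47, 1999.

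\bibitem{Selva} J. Selva, ``FFT interpolation from nonuniform samples lying in a regular grid,'' arXiv:1408.3717, 2014.

\bibitem{Landau} H. J. Landau, ``Necessary density conditions for sampling and interpolation of certain entire functions,'' \emph{Acta Math.}, vol. 117, 1967.

\bibitem{VB} R. Venkataramani and Y. Bresler, ``Perfect reconstruction formulas and bounds on aliasing error in sub-Nyquist nonuniform sampling of multiband signals,'' \emph{IEEE Trans. Inf. Theory}, vol. 46, 2000.

\bibitem{OU} A. Olevskii and A. Ulanovskii, ``Universal sampling and interpolation of band-limited signals,'' \emph{Geom. Funct. Anal.}, vol. 18, 2008.

\bibitem{MM} B. Matei and Y. Meyer, ``Simple quasicrystals are sets of stable sampling,'' \emph{Complex Var. Elliptic Equ.}, vol. 55, 2010.

\bibitem{Lyons} R. Lyons, ``Determinantal probability measures,'' \emph{Publ. Math. IH\'ES}, vol. 98, 2003.

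\bibitem{BFLT} S. Bertolini, E. Florit-Simon, L. Liehr, and M. A. Taylor, ``Universal completeness of exponentials,'' arXiv:2609.20805, 2026.

\bibitem{Tao} T. Tao, ``An uncertainty principle for cyclic groups of prime order,'' \emph{Math. Res. Lett.}, vol. 12, 2005.

\bibitem{OSW} B. Osgood, A. Siripuram, and W. Wu, ``Discrete sampling and interpolation: Universal sampling sets for discrete bandlimited spaces,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, 2012.

\bibitem{ACM} B. Alexeev, J. Cahill, and D. G. Mixon, ``Full spark frames,'' \emph{J. Fourier Anal. Appl.}, vol. 18, 2012.

\bibitem{Maas} G. J. van der Maas, ``A simplified calculation for Dolph--Tchebycheff arrays,'' \emph{J. Appl. Phys.}, vol. 25, 1954.

\bibitem{Helson} H. Helson, ``Note on harmonic functions,'' \emph{Proc. Amer. Math. Soc.}, vol. 4, 1953. See also W. Rudin, \emph{Fourier Analysis on Groups}, Interscience, 1962, Ch. 3.

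\bibitem{BSW} A. Borichev, M. Sodin, and B. Weiss, ``Spectra of stationary processes on $\Z$,'' in \emph{50 Years with Hardy Spaces}. Birkh\"auser, 2018.

\bibitem{OW} D. S. Ornstein and B. Weiss, ``Entropy and isomorphism theorems for actions of amenable groups,'' \emph{J. Analyse Math.}, vol. 48, 1987.

\bibitem{Papoulis} A. Papoulis, ``A new algorithm in spectral analysis and band-limited extrapolation,'' \emph{IEEE Trans. Circuits Syst.}, vol. 22, 1975.

\bibitem{Gelfond} A. O. Gelfond, ``Sur les nombres qui ont des propri\'et\'es additives et multiplicatives donn\'ees,'' \emph{Acta Arith.}, vol. 13, 1968.

\end{thebibliography}

\end{document}
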